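# A converse stability theorem for multistage stochastic programs with polyhedral risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which risk measures make the optimal *decisions* of linear multistage stochastic programs stable. Call a risk functional stable if, for constraint matrices from any fixed finite set, the solution set is Lipschitz continuous in the right-hand side (in the maximum norm), with a constant that depends neither on the scenario tree nor on the expected-cost term of the objective. We consider all multiperiod functionals that are sublinear, bounded by an $L_p$-norm with $p<\infty$, and determined by the nested distribution. Such a functional is stable if and only if it is a lower envelope of extended polyhedral risk measures with one common system of constraints; the cost vectors may be random and may depend on the tree. In particular, stability forces information monotonicity and concavity in the probabilities. Within the same class, a law-invariant functional is polyhedral if and only if it is stable and piecewise linear in the probabilities. A spectral risk measure in this class is stable if and only if it is a finite mixture of Average Values-at-Risk, and a nested composition of law-invariant coherent risk measures on $L_p$ is stable only if it is risk neutral in all periods but the last.

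**Keywords:** multistage stochastic programming; quantitative stability; solution sets; polyhedral risk measures; multiperiod risk functionals; information monotonicity

**AMS Subject Classifications:** 90C15; 90C31; 91G70

## 1. Introduction

In a multistage stochastic program, decisions $x_1,\dots,x_T$ are taken one after another, each on the basis of the information available at its stage. For computations this information is given by a *scenario tree*, that is, a finite probability space $(\Omega,\mathbb P)$ without null points and a filtration $\{\emptyset,\Omega\}=\mathcal F_1\subseteq\dots\subseteq\mathcal F_T=2^\Omega$. A policy $x=(x_1,\dots,x_T)$ is *adapted* if each $x_t:\Omega\to\mathbb R^{m_t}$ is $\mathcal F_t$-measurable.

Fix timesteps $1=t_0<t_1<\dots<t_J=T$ and let $z_j(x)$ be the first component of $x_{t_j}$, $j=1,\dots,J$. Through the constraints, $z_j(x)$ may be set equal to the cost accumulated up to $t_j$. We study the mean-risk programs

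$$
\min\big\{F(x):=\rho(z(x))+\mathbb E\langle c,x\rangle \;:\; x\text{ adapted},\ Ax\le h\big\},\tag{1}
$$

where $A$, $c$ and $h$ are random and $\rho$ is a $J$-period risk functional. The solution set is denoted by $S(h)$.

A *format* consists of $T$, the timesteps, the dimensions, and a finite set $\mathcal A$ in which the matrix $A$ takes its values. We call $\rho$ **stable** if for every format there is a constant $L$ such that

$$
d_H\big(S(h),S(\tilde h)\big)\le L\,\|h-\tilde h\|_\infty\tag{2}
$$

for all scenario trees and all data $A,c,h,\tilde h$ of this format for which both solution sets are non-empty. Here $d_H$ is the Hausdorff distance for the maximum norm over scenarios and components. The point of (2) is that $L$ does not deteriorate as the tree grows. Dependence on $\mathcal A$ is unavoidable even for deterministic programs. For positively homogeneous $\rho$, scaling shows that any tree-independent modulus of continuity already implies (2).

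Quantitative stability theory for multistage programs is mostly concerned with optimal values. Heitsch, Römisch and Strugarek [10] bounded their change by an $L_r$-distance plus a filtration distance, and Pflug and Pichler [17,18] by the nested distance. Eichhorn and Römisch [6] extended the first estimate to the polyhedral risk measures of [5] and recommended this class for multistage models. For solutions, the available results include semicontinuity [8], Lipschitz estimates for two-stage programs under strong convexity [21], and estimates for approximate solutions [22]. All of these give sufficient conditions. They leave open whether polyhedrality is a technical convenience or is needed for stability. Optimal values cannot decide this in our setting, since they are Lipschitz for every functional considered below (Remark 2).

We show that decisions do decide it. Suppose that $\rho$ is sublinear, bounded by an $L_p$-norm with $p<\infty$, and determined by the nested distribution. Then *$\rho$ is stable if and only if it is a polyhedral envelope* (Theorem 5.1). This means that $\rho$ is the optimal value of a program with the constraints of a polyhedral risk measure, the same for all trees, and with an objective that is an infimum of linear ones. Thus a continuity property of solution sets forces a description by a fixed finite number of auxiliary variables per node. Existing representation theorems start from axioms such as law invariance [7,15] or time consistency [2]. To our knowledge, none derives polyhedral structure from stability.

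Section 2 fixes the classes of functionals. Section 3 proves that convex polyhedral envelopes are stable. This is the easier direction, and it has close relatives in integer programming: the exchange argument of Cook et al. [3] and the tree-independent Graver and proximity bounds of [1,4,13]. The converse is the main contribution. It is prepared in Section 4 and completed in Section 5, where we also treat spectral and nested risk measures. Section 6 discusses the consequences and limits of the result.

## 2. Risk functionals and polyhedral envelopes

Put $\mathcal G_j:=\mathcal F_{t_j}$ and call the atoms of $\mathcal G_j$ the *nodes of level $j$*. A *process* $z=(z_1,\dots,z_J)$ assigns a number to each node of the levels $1,\dots,J$. We regard these numbers as costs, so signs are opposite to those in [6]. A risk functional assigns to each process on each tree a real number that depends only on $\mathbb P$, $(\mathcal G_j)$ and $z$. Nodes of probability zero are deleted whenever a construction produces them. Throughout, $|\cdot|$ is the maximum norm and $|\cdot|_1$ is the sum norm.

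Set $\zeta_J:=z_J$ and $\zeta_j:=(z_j,\operatorname{Law}(\zeta_{j+1}\mid\mathcal G_j))$. The law of $\zeta_1$ is the *nested distribution* [17]. It does not change if a node and its subtree are replaced by several copies that share its probability. More generally, it does not change if a process is pulled back along a map of trees that carries the transition law at each node to the transition law at its image. In particular, finitely many processes can be placed on a common tree, namely the product of their trees.

We use the following conditions.

**(A1)** On every tree, $\rho$ is convex and positively homogeneous. There are $p\in[1,\infty)$ and $C_\rho$ such that $|\rho(z)|\le C_\rho\|z\|_p$ on all trees.

**(A2)** $\rho(z)$ depends only on the nested distribution.

We call $\rho$ *law invariant* if it depends only on the law of $(z_1,\dots,z_J)$. For $J=1$ this is the same as (A2).

*Example 2.1* A law-invariant coherent risk measure that is finite on $L_p$, $p<\infty$, of an atomless space is continuous [23], so it satisfies (A1) and (A2). If $\varrho_1,\dots,\varrho_J$ are such measures, both conditions also hold for the nested composition

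$$
\rho(z)=\varrho_1\Big(\varrho_2\big(\cdots\varrho_J(z_J\mid\mathcal G_{J-1})\cdots\mid\mathcal G_1\big)\Big),\tag{3}
$$

in which each $\varrho_j$ is applied to a conditional law. Such compositions are the standard time-consistent risk measures; see [2] for a characterisation.

*Remark 1* Under (A1) and (A2), $\rho$ is continuous in $\mathbb P$ when the filtration and $z$ are fixed. Indeed, let $\mathbb P^n\to\mathbb P$, and generate the transitions of $\mathbb P^n$ and $\mathbb P$ from the same independent uniform variables $U_1,\dots,U_J$. After discretising each $U_j$ at the finitely many thresholds used, both processes live on one tree. They coincide outside an event whose probability tends to zero.

Given fixed matrices $W$ and $U$ and a cost vector $\gamma$, let

$$
\rho_\gamma(z):=\inf\big\{\mathbb E\langle\gamma,y\rangle \;:\; y=(y_0,\dots,y_J),\ y_j\text{ is }\mathcal G_j\text{-measurable},\ Wy\le Uz\big\}.\tag{4}
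$$

We call $\rho$ *polyhedral* if $\rho=\rho_\gamma$ on all trees for one deterministic $\gamma$. Up to slack variables and copies of the $z_j$, this is the positively homogeneous case of the extended polyhedral risk measures of Guigues and Römisch [9]. It includes the functionals of [5,6] whose first-stage set is a cone, in particular the Average Value-at-Risk (AVaR) and the multiperiod examples $\rho_1,\dots,\rho_5$ of [6].

**Definition 2.2** *A risk functional $\rho$ is a* polyhedral envelope *if there is one system $Wy\le Uz$ such that, on every tree, $\rho=\inf_{\gamma\in\Gamma}\rho_\gamma$ for some non-empty set $\Gamma$ of random vectors on that tree.*

The number of auxiliary variables per node and the constraints linking them are thus independent of the tree. Only the costs may vary.

## 3. Stability of programs with polyhedral envelopes

The following lemma truncates a difference of two policies without using future information.

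**Lemma 3.1** *Let $\mathcal R\subset\mathbb R^N$ be finite. There is a constant $L$ such that for every $\delta\ge0$ there is a map $\Phi:\mathbb R^N\to\mathbb R^N$, whose $i$-th component depends only on the first $i$ arguments, with*

$$
|\Phi(d)|\le L\delta,\qquad \langle a,\Phi(d)\rangle\le\max\{\langle a,d\rangle,-\delta\}\qquad(a\in\mathcal R,\ d\in\mathbb R^N).
$$

*Proof* We use induction on $N$ and Fourier–Motzkin elimination. The case $N=0$ is trivial. Primes denote the first $N-1$ coordinates. Let $\mathcal R'$ contain $a'$ for each $a\in\mathcal R$ with $a_N=0$. For each pair $a,b\in\mathcal R$ with $a_N>0>b_N$, let it also contain $(\alpha a+(1-\alpha)b)'$, where $\alpha\in(0,1)$ makes the last coordinate vanish. Let $\Phi'$ and $L'$ belong to $\mathcal R'$.

We put $\Phi(d)=(\Phi'(d'),s)$, where $s$ has to satisfy

$$
a_Ns\le r_a:=\max\{\langle a,d\rangle,-\delta\}-\langle a',\Phi'(d')\rangle\qquad(a\in\mathcal R).
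$$

If $a_N=0$, this holds by induction. For a pair as above, convexity of $\max\{\cdot,-\delta\}$ and the induction hypothesis give $\alpha r_a+(1-\alpha)r_b\ge0$, that is, $r_b/b_N\le r_a/a_N$. Hence the admissible $s$ form a non-empty closed interval. Choose its point of least modulus. Since $r_a\ge-(1+L'|a'|_1)\delta$, this modulus is at most $\delta\max_{a_N\ne0}(1+L'|a'|_1)/|a_N|$, where an empty maximum is zero. ■

Let $\mathcal R$ consist of the rows of the matrices in $\mathcal A$ and their negatives, with the coordinates ordered by stage. Let $x,\tilde x$ be adapted with $Ax\le h$ and $A\tilde x\le\tilde h$, and take $\delta=\|h-\tilde h\|_\infty$. Then $u:=\Phi(\tilde x-x)$ is adapted and

$$
\|u\|_\infty\le L\|h-\tilde h\|_\infty,\qquad A(x+u)\le\tilde h,\qquad A(\tilde x-u)\le h.\tag{5}
$$

Indeed, for a row $a$ we have $\langle a,x+u\rangle\le\max\{\langle a,\tilde x\rangle,\langle a,x\rangle-\delta\}$. The last inequality in (5) follows in the same way from $-a$.

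**Proposition 3.2** *A polyhedral envelope that is convex on every tree is stable.*

*Proof* Fix a format. Let $L$ be the constant in (5) for the joint system $Ax\le h$, $Wy\le Uz(x)$ in the variables $(x,y)$. Now fix a tree and data $A,c$.

Every $\rho_\gamma$, $\gamma\in\Gamma$, is finite, because $\rho$ is finite and feasibility in (4) does not depend on $\gamma$. Write (4) as a linear program in standard form, and classify the processes $z$ by the signs of the components of all basic solutions. A basis that is optimal at one point of a class is optimal on the closure of that class. So there are finitely many closed convex cones, covering all processes, on each of which every $\rho_\gamma$ is linear. On these cones $\rho$ is both concave and convex. Thus $\rho$ is sublinear and piecewise linear, and (1) is equivalent to a linear program. Consequently $S$ has a convex domain and is Hausdorff continuous on it [16].

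Suppose first that $x\in S(h)$ and $\tilde x\in S(\tilde h)$, and that $z=z(x)$ and $\tilde z=z(\tilde x)$ lie in a common cone. Given $\varepsilon>0$, choose $\gamma\in\Gamma$ with

$$
\rho_\gamma(z)+\rho_\gamma(\tilde z)=\rho_\gamma(z+\tilde z)\le\rho(z+\tilde z)+\varepsilon\le\rho(z)+\rho(\tilde z)+\varepsilon .
$$

Let $y,\tilde y$ solve (4) for $z,\tilde z$, and apply (5) to $(x,y)$ and $(\tilde x,\tilde y)$. The exchange preserves the sum of the two linear objectives. Since $\rho\le\rho_\gamma$, its $x$-part $u$ satisfies

$$
F(x+u)+F(\tilde x-u)\le F(x)+F(\tilde x)+\varepsilon .
$$

As $\tilde x-u$ is feasible for $h$, it follows that $F(x+u)\le F(\tilde x)+\varepsilon$. Letting $\varepsilon\to0$ and using compactness, we obtain

$$
\operatorname{dist}(x,S(\tilde h))\le L\|h-\tilde h\|_\infty.\tag{6}
$$

In general, let $x\in S(h)$ and $h_s=h+s(\tilde h-h)$. Let $s$ be the largest number in $[0,1]$ with $\operatorname{dist}(x,S(h_s))\le Ls\|h-\tilde h\|_\infty$, and let $x'\in S(h_s)$ attain this distance. If $s<1$, choose $s_n\downarrow s$ and $x^n\in S(h_{s_n})$ with $x^n\to x'$. One cone contains infinitely many $z(x^n)$, and hence also $z(x')$. Applying (6) to $x'$ and such an $x^n$ contradicts the maximality of $s$. Thus $s=1$, and (2) follows by symmetry. ■

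*Remark 2* For *every* $\rho$ satisfying (A1), (5) shows that finite optimal values of (1) differ by at most $L'(1+\mathbb E|c|)\|h-\tilde h\|_\infty$, with $L'$ independent of the tree. We make no attempt to estimate $L$ or $L'$; see [11] for lower bounds on related quantities.

## 4. The structure of stable risk functionals

In this section $\rho$ satisfies (A1) and (A2) and is stable. We use stability only for $t_j=2j+1$ and for *test programs*, whose only constraints are equations $z=g+Bx$. They read

$$
\min\{\rho(g+Bx)-\ell(x)\;:\;x\text{ adapted}\},\tag{7}
$$

where $\ell$ is any linear functional and the random matrix $B$ maps adapted policies to processes. Their non-empty solution sets are Lipschitz in $g$, with a constant that depends only on the dimensions and on a finite set containing the values of $B$.

We first show that $\rho$ is piecewise linear, with pieces that do not depend on the tree.

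**Lemma 4.1** *Label the nodes of a tree by $1,\dots,n$, with repetitions allowed. For $v\in\mathbb R^n$, let $f(v)$ be the risk of the process with value $v_i$ at the nodes labelled $i$. There are finitely many polyhedral cones covering $\mathbb R^n$, depending only on $n$ and $\rho$, on each of which all such functions $f$ are linear.*

*Proof* Fix $v$. Minimising $f(r+xv)-\alpha x$ over a scalar first-stage decision $x$ is a test program in which $B$ takes values in $\{v_1,\dots,v_n\}^J$. Let $L_v\ge1$ be its constant, and let $|r|\le1/L_v$. We claim that

$$
f(r+xv)=f(r+v)+(x-1)f(v)\qquad(x\ge1).\tag{8}
$$

Subadditivity gives "$\le$", and it gives equality if $f(-v)=-f(v)$. Otherwise let $-f(-v)<\alpha<f(v)$. The objective is then coercive for every $r$, and $x=0$ is optimal for $r=0$. By stability there is a minimiser in $[-1,1]$. Hence the right derivative of $x\mapsto f(r+xv)$ at $1$ is at least $\alpha$. Letting $\alpha\uparrow f(v)$ proves (8). Dividing (8) by $x$ shows that $f$ is affine on the segment $[v,v+r]$.

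The functions $f$ have a common Lipschitz constant. Choose a sequence $(f_i)$ that is dense among them for uniform convergence on the unit cube, and put $\bar f=\sum_i2^{-i}f_i$. Then $\bar f$ is affine on the same segments.

We conclude with an argument going back to Klee [12]. For large $s_0$, let $E=\{(v,s):|v|\le1,\ \bar f(v)\le s\le s_0\}$. Every $e\in E$ has a neighbourhood in which $e'\in E$ implies $2e'-e\in E$. This neighbourhood contains no extreme point other than possibly $e$. By compactness $E$ is a polytope, so $\bar f$ is a maximum of finitely many linear functions. On a cone where $\bar f$ is additive, every subadditive $f_i$ is additive, and hence so is every $f$. ■

Next we isolate one level $j\in\{1,\dots,J\}$. Fix a tree whose nodes of level at least $j$ carry labels from $\{1,\dots,D\}$. Nodes of level $j$ are denoted by $b$, and nodes of level $j-1$ by $a$. Let $w$ be a vector of values for the nodes of the levels $1,\dots,j-1$.

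Let $\Omega'$ be a finite probability space carrying a random node $\beta$ with $\mathbb P(\beta=b)=\mathbb P(b)$ and a random vector $\theta\in\mathbb R^D$. We build a new tree whose nodes of level $j$ are the points $\omega\in\Omega'$. The point $\omega$ receives the parent of $\beta(\omega)$ and a copy of its subtree, and the nodes labelled $i$ in this copy receive the value $\theta_i(\omega)$. Let $\Psi(w,\theta)$ be the risk of the resulting process.

By (A1), $\Psi$ is sublinear and Lipschitz for the norm $|w|+\|\theta\|_p$. By (A2), it depends only on $w$ and the law of $(\beta,\theta)$. It therefore extends, with these properties, to $\theta\in L_p$ on any probability space carrying $\beta$. We also write $\Psi(w,\mu)$, where $\mu=(\mu_b)$ and $\mu_b$ is the law of $\theta$ given $\beta=b$.

We need three standard consequences of law invariance; cf. [7].

**(P1)** If $\beta$ is $\mathcal H$-measurable and $\bar\theta=\mathbb E[\theta\mid\mathcal H]$, then $\Psi(w,\bar\theta)\le\Psi(w,\theta)$. To see this, average copies of $\theta$ that are conditionally independent given $(\beta,\bar\theta)$, and use the law of large numbers in $L_p$.

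**(P2)** $\Psi$ is the support function of the weak\* compact set $\mathcal Q$ of all $(\lambda,q)$, $q\in L_p^*$, such that

$$
\langle\lambda,w\rangle+\mathbb E\langle q,\theta\rangle\le\Psi(w,\theta)\qquad\text{for all }(w,\theta).
$$

By (P1), it suffices to check this for functions $\theta$ of $(\beta,q)$. So membership in $\mathcal Q$ depends only on $\lambda$ and the law of $(\beta,q)$, and not on the underlying space. We write $N(\lambda,q)$ for the cone of pairs $(w,\theta)$ for which equality holds.

**(P3)** If $(w,\theta)\in N(\lambda,q)$ and $\theta$ is bounded and has a density, then $q=\nabla\phi_\beta(\theta)$ almost surely for some convex functions $\phi_b$. Indeed, by (P2), the law of $(\theta,q)$ given $\beta=b$ maximises $\mathbb E\langle q,\theta\rangle$ among all couplings of its marginals. It is therefore carried by a cyclically monotone set [25, Theorem 5.10]. Such a set lies in the subdifferential of a convex function, which is single-valued at almost every point of its domain [20, Theorems 24.8 and 25.5].

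Stability has two further consequences. Dual improvements can be confined to a bounded number of points, and points of $N(\lambda,q)$ can be shifted close to the origin.

**Lemma 4.2** *There are positive integers $K$ and $L$, depending only on $\rho$ and $D$, such that the following holds whenever $\Omega'$ is finite and $(\lambda,q)\in\mathcal Q$.*

(i) *If $(w,\theta)\notin N(\lambda,q)$, there is $(e_0,e)$ with $(\lambda+e_0,q+e)\in\mathcal Q$ and $\langle e_0,w\rangle+\mathbb E\langle e,\theta\rangle>0$ such that $e$ vanishes at all but at most $K$ points.*

(ii) *Let $(w,\theta)\in N(\lambda,q)$, and let the parent of $\beta$ and a random vector $\bar\theta$ be $\mathcal H$-measurable. Then $(w',\theta-\bar\theta+x)\in N(\lambda,q)$ for some $w'$ and some $\mathcal H$-measurable $x$ with $|w'|,\|x\|_\infty\le L\|\theta-\bar\theta\|_\infty$.*

*Proof* Let $X$ be one of the following two linear spaces of pairs $(w,\theta)$.

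- The pairs in which only one prescribed entry $\theta_i(\omega)$ may be non-zero. They correspond to a scalar first-stage decision.
- The pairs with arbitrary $w$ and $\mathcal H$-measurable $\theta$. They correspond to scalar decisions at $t_1,\dots,t_{j-1}$ and a decision in $\mathbb R^D$ at stage $t_j-1$, where $\mathcal F_{t_j-1}:=\mathcal H$.

In both cases, for any $\pi\in\mathcal Q$, minimising $\Psi(g+\xi)-\langle\pi,\xi\rangle$ over $\xi\in X$ is a test program (7) with a $0$–$1$ matrix whose size is bounded in terms of $J$ and $D$. Its objective is at least $\langle\pi,g\rangle$, with equality exactly when $g+\xi\in N(\pi)$. Comparing the right-hand sides $g$ and $g+r$ yields a constant $L$ with the following property:

$$
\begin{gathered}
\text{if } g\in N(\pi) \text{ and } g+r+X \text{ meets } N(\pi),\text{ then}\\
g+r+\xi\in N(\pi)\text{ for some }\xi\in X\text{ with }\|\xi\|_\infty\le L\|r\|_\infty .
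\end{gathered}\tag{9}
$$

Assertion (ii) is (9) for the second space, with $g=0$ and $r=(0,\theta-\bar\theta)$.

For (i), note that $\mathcal Q$ is a polytope by Lemma 4.1. Let $(e_0,e)$ be the direction of an edge and let $\pi$ be its midpoint. The normal cone $N(\pi)$ spans the hyperplane orthogonal to $(e_0,e)$. Take $g$ in its relative interior and $r=(0,\varepsilon\operatorname{sign}e)$. Suppose $e_i(\omega)\ne0$, and let $X$ be the first space for this entry. For small $\varepsilon>0$, exactly one $\xi\in X$ satisfies $g+r+\xi\in N(\pi)$, and its norm is

$$
\frac{\varepsilon\,\mathbb E|e|_1}{\mathbb P(\omega)\,|e_i(\omega)|}.
$$

By (9), each non-zero entry of $e$ contributes at least the fraction $1/L$ to $\mathbb E|e|_1$. So there are at most $K:=L$ such entries. Finally, the cone of feasible directions at any point of a polytope is generated by vectors parallel to edges. If $(\lambda,q)$ does not maximise the pairing with $(w,\theta)$, one of these generators increases it, and a small multiple of this generator is as required. ■

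Call a family $\mu$ *diffuse* on a cube $C\subset\mathbb R^D$ if each $\mu_b$ is equivalent to Lebesgue measure on $C$. The next lemma is the source of finiteness. Part (ii) of Lemma 4.2 folds $C$ into a small box, and a comparison of volumes then bounds the number of dual values.

**Lemma 4.3** *Let $\mu$ be diffuse on $C$, and let $(\beta,\theta)$ be the coordinates on the product of the set of level-$j$ nodes with $C$. For every $w$ there are $(\lambda,q)\in\mathcal Q$ and convex functions $\phi_b$ with $(w,\theta)\in N(\lambda,q)$ and $q=\nabla\phi_\beta(\theta)$. They can be chosen so that, for each $a$, the map*

$$
Q_a:=(\nabla\phi_b)_{b\text{ child of }a}
$$

*takes at most $k:=(L+1)^D$ values outside a null subset of $C$.*

*Proof* Divide $C$ into dyadic cubes of generation $n$, with side $\delta_n$, and let $\theta^n$ be the centre of the cube containing $\theta$. Choose $(\lambda^n,q^n)\in\mathcal Q$, with $q^n$ a function of $(\beta,\theta^n)$, such that $(w,\theta^n)\in N(\lambda^n,q^n)$. Pass to a subsequence that converges weak\* to some $(\lambda,q)\in\mathcal Q$. Along this subsequence, norm limits of points of $N(\lambda^n,q^n)$ belong to $N(\lambda,q)$. In particular $(w,\theta)\in N(\lambda,q)$, and (P3) provides the $\phi_b$.

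Fix a generation $l$. For $n\ge l$, apply Lemma 4.2(ii) on the finite space generated by $(\beta,\theta^n)$. Take $\bar\theta=\theta^l$, and let $\mathcal H$ be generated by $\theta^l$ and the parent of $\beta$. The resulting pairs $(w',x)$ lie in a bounded subset of a finite-dimensional space that does not depend on $n$. Passing to a limit, we obtain

$$
(w',u)\in N(\lambda,q),\qquad u=\theta-\theta^l+x,\qquad \|u\|_\infty\le(L+1)\delta_l/2 .
$$

When $\beta$ is a child of $a$, we have $u=u_a(\theta)$, where $u_a$ acts on each cube of generation $l$ as a translation. The same map $u_a$ serves all children of $a$. Since $u$ has a density, (P3) shows that $q$ is a function of $(\beta,u)$. Hence $Q_a=G\circ u_a$ almost everywhere, for a Borel map $G$.

Suppose the assertion fails for $a$. Then there are $k+1$ disjoint Borel sets whose preimages $E_0,\dots,E_k$ under $Q_a$ have positive Lebesgue measure. By the density theorem, for large $l$ each $E_i$ fills more than the fraction $k/(k+1)$ of some cube $C_i$ of generation $l$. The sets $u_a(E_i\cap C_i)$ are disjoint up to null sets, because $G$ maps them into disjoint sets. Their total volume exceeds $k\delta_l^D$, yet they lie in a cube of volume $(L+1)^D\delta_l^D$. This is a contradiction. ■

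**Proposition 4.4** *There is an integer $n(D)$, depending only on $\rho$ and $D$, such that the following holds for every $w$.*

(i) *The function $\mu\mapsto\Psi(w,\mu)$ is concave on families of finitely supported laws.*

(ii) *Given points $\theta_b\in\mathbb R^D$ and $\varepsilon>0$, there are sets $V_a$ of at most $n(D)$ points and laws $\bar\mu_b$ with mean $\theta_b$ such that $\bar\mu_b$ is carried by $V_a$ whenever $b$ is a child of $a$, and*

$$
\Psi(w,\bar\mu)\le\Psi\big(w,(\delta_{\theta_b})_b\big)+\varepsilon .
$$

*Proof* Let $\mu$ be diffuse on $C$, and take $(\lambda,q)$ and $\phi_b$ from Lemma 4.3. On the interior of $C$, each $\phi_b$ agrees with a maximum of finitely many affine functions, and we replace it by this maximum. For each value $\sigma$ that $\nabla\phi_b$ takes with positive probability, let $C_{b,\sigma}\subseteq C$ be the polytope on which the affine function with gradient $\sigma$ is maximal. These *cells of $b$* have non-empty interior and cover $C$. Define the affine functional

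$$
\Lambda(\nu):=\Psi(w,\mu)+\sum_b\mathbb P(b)\int\phi_b\,d(\nu_b-\mu_b).
$$

*Step 1: moving mass inside the cells.* Let $(\beta',q')$ have the law of $(\beta,q)$. Let $\theta'$ take finitely many values and satisfy $\theta'\in C_{\beta',q'}$, and let $\nu$ be its family of conditional laws. We claim that

$$
\Psi(w,\nu)=\Lambda(\nu).\tag{10}
$$

Since $\langle\sigma,\cdot\rangle-\phi_b$ is constant on $C_{b,\sigma}$, we have $\Lambda(\nu)=\langle\lambda,w\rangle+\mathbb E\langle q',\theta'\rangle$. So we must show that $(w,\theta')\in N(\lambda,q')$.

By continuity we may assume that $\theta'$ always lies in the interior of its cell. As $\mu$ is diffuse, there is then $\eta>0$ with

$$
\mathbb P\big(\beta=b,\ q=\sigma,\ \langle d,\theta-v\rangle\ge0\big)\ge\eta
$$

for all $d\in\mathbb R^D$ and each of the finitely many values $(b,\sigma,v)$ of $(\beta',q',\theta')$. Realise $(\beta',q',\theta')$ on a finite space whose points have probability at most $\eta/K$.

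If the claim fails, take $(e_0,e)$ from Lemma 4.2(i), with $e$ supported on $\omega_1,\dots,\omega_m$, $m\le K$. On the atomless space of $(\beta,\theta)$ we can successively choose disjoint events

$$
E_i\subseteq\big\{\beta=\beta'(\omega_i),\ q=q'(\omega_i),\ \langle e(\omega_i),\theta-\theta'(\omega_i)\rangle\ge0\big\},\qquad\mathbb P(E_i)=\mathbb P(\omega_i).
$$

Put $\hat q=q+\sum_ie(\omega_i)\mathbf 1_{E_i}$. Then $(\beta,\hat q)$ has the law of $(\beta',q'+e)$, so $(\lambda+e_0,\hat q)\in\mathcal Q$ by (P2). However,

$$
\langle\lambda+e_0,w\rangle+\mathbb E\langle\hat q,\theta\rangle\ge\Psi(w,\theta)+\langle e_0,w\rangle+\mathbb E\langle e,\theta'\rangle>\Psi(w,\theta).
$$

This contradiction proves (10).

*Step 2: spreading mass to the vertices.* For $v$ in the interior of a cell of $b$, let $\kappa_b(v,\cdot)$ be the law of maximal entropy among the laws on the vertices of that cell with mean $v$. It charges every vertex of the cell. For a family $\nu$ of absolutely continuous laws on $C$, write $\nu\kappa=(\nu_b\kappa_b)_b$. By (P1), and since $\phi_b$ is affine on its cells,

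$$
\Psi(w,\nu)\le\Psi(w,\nu\kappa),\qquad\Lambda(\nu\kappa)=\Lambda(\nu).
$$

Consider the bipartite graph that joins each cell of $b$ to its vertices. Two cells that meet do so in a common face and hence share a vertex. As $C$ is connected, so is the graph. The law $\mu_b$ and the kernel $\kappa_b$ put a strictly positive weight on every edge, with marginals $(\mu_b(C_{b,\sigma}))_\sigma$ and $\mu_b\kappa_b$.

On a connected bipartite graph, the linear map from real edge weights to marginals is onto the pairs of equal total mass. Hence every law on the vertices that is close to $\mu_b\kappa_b$ can be coupled along the edges with the *same* cell probabilities $\mu_b(C_{b,\sigma})$. Step 1 applies to these couplings. For all absolutely continuous $\nu$ close to $\mu$ in total variation, we obtain

$$
\Psi(w,\nu)\le\Psi(w,\nu\kappa)=\Lambda(\nu),\qquad\text{with equality for }\nu=\mu.\tag{11}
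$$

*Step 3: proof of* (i). Along a segment of diffuse families on $C$, the function $\Psi(w,\cdot)$ is continuous. By (11), at each point it has a local affine majorant that touches it there. Such a function is concave. Otherwise, after subtracting a chord, it would have a negative minimum on some interval. At the last minimiser the majorant would have to be constant, so the function would be constant nearby, which is impossible. Assertion (i) follows by approximating finitely supported laws with diffuse ones.

*Step 4: proof of* (ii). Let the interior of $C$ contain all $\theta_b$. Choose a diffuse family $\mu$ with means $\theta_b$, so concentrated that $\Psi(w,\mu)\le\Psi(w,(\delta_{\theta_b})_b)+\varepsilon$. Put $\bar\mu=\mu\kappa$. It has the same means, and $\Psi(w,\bar\mu)=\Psi(w,\mu)$ by (11).

By Lemma 4.3, the sum of the $\phi_b$ over the children of $a$ has at most $k$ cells, each described by at most $k+2D$ inequalities. Let $V_a$ be the set of their vertices. It has at most $n(D):=k\binom{k+2D}{D}$ points. Each of these $\phi_b$ is affine wherever their sum is affine. So every cell of $b$ is a union of cells of the sum, and its vertices belong to $V_a$. ■

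The next result gives information monotonicity in the sense of Pflug and Römisch [19]: earlier information never increases the risk of a given process.

**Proposition 4.5** (i) *If $\mathcal G_j\subseteq\mathcal G_j'$ for all $j$ and $z$ is a process for $(\mathcal G_j)$, then its risk for $(\mathcal G'_j)$ is at most its risk for $(\mathcal G_j)$.*

(ii) *For a fixed filtration and a fixed process, $\rho$ is concave in $\mathbb P$.*

*Proof* First, $\rho$ is jointly concave in all transition probabilities into any one level, the remaining data being fixed. Indeed, place all subtrees rooted at that level on a common tree, and give its nodes distinct labels. Each subtree is then a point of some $\mathbb R^D$, and the transitions out of a parent are a law on $\mathbb R^D$. Now apply Proposition 4.4(i) with one child per parent.

For (i), refine the levels in the order $J-1,\dots,1$, one node at a time. It suffices to consider a node with transition law $\nu=\sum_i\alpha_i\nu_i$ that is split into nodes with relative probabilities $\alpha_i$ and transition laws $\nu_i$. By Remark 1 we may assume that the $\alpha_i$ are rational. After copying nodes, we may assume that they are equal. Cyclically permuting the $\nu_i$ among the new nodes does not change the nested distribution. Averaging over these permutations gives each new node the law $\nu$, and by joint concavity this does not decrease the risk. The result has the nested distribution of the unsplit tree.

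For (ii), let $\mathbb P=\alpha\mathbb P^1+(1-\alpha)\mathbb P^2$, and let a coin choose between $\mathbb P^1$ and $\mathbb P^2$. If the coin is revealed at level $1$, concavity in the first transition shows that the risk is at least the corresponding mixture of the two risks. By (i), revealing it only at level $J$ does not decrease the risk. The nested distribution is then that of $z$ under $\mathbb P$. ■

## 5. Characterisation of stable risk functionals

**THEOREM 5.1** *Let $\rho$ be a $J$-period risk functional satisfying* (A1) *and* (A2). *Then $\rho$ is stable in the sense of* (2) *if and only if it is a polyhedral envelope. In that case $\rho$ is information monotone, concave in the probabilities, and piecewise linear in the process on every tree.*

*Proof* In view of Proposition 3.2, Lemma 4.1 and Proposition 4.5, it remains to construct the constraint system for a stable $\rho$. Define, backwards in $j$,

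$$
D_J:=1,\qquad n_j:=n(D_j),\qquad D_{j-1}:=1+n_jD_j .
$$

Let $\mathcal S_j$ be the set of words $s=(\iota_1,\dots,\iota_j)$ with $1\le\iota_i\le n_i$, and let $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_J$. These sets depend only on $\rho$.

Fix a tree. A *plan* is a family $y=(y_s)_{s\in\mathcal S\cup\{\emptyset\}}$ of non-negative random variables such that $y_s$ is $\mathcal G_j$-measurable for words of length $j$, and

$$
\sum_{\iota}y_{(s,\iota)}=y_s\qquad\text{for all words }s\text{ of length less than }J.\tag{12}
$$

These are the realisation plans of game theory [24]. A plan with $y_\emptyset=1$ defines an enlarged tree. Its scenarios $(\omega,s)\in\Omega\times\mathcal S_J$ have probabilities $\mathbb P(\omega)y_s(\omega)$, and the letter $\iota_j$ is revealed at level $j$.

For $v\in\mathbb R^{\mathcal S}$, let $R(v,y)$ be the risk of the process $(v_{(\iota_1,\dots,\iota_j)})_{j\le J}$ on this enlarged tree. Extend $R(v,\cdot)$ to all plans by positive homogeneity. Define a process on the original tree by

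$$
\bar z_j(v,y):=\sum_{s\in\mathcal S_j}v_s\,y_s .
$$

*Step 1: for every $v$ and every plan $y$,*

$$
\rho(\bar z(v,y))\le R(v,y).\tag{13}
$$

We may assume $y_\emptyset=1$. Draw $m$ words according to $y$, independently given $\omega$, and reveal the $j$-th letters of all of them at level $j$. On the resulting tree, each of the $m$ processes has risk $R(v,y)$ by (A2), and the risk of $\bar z(v,y)$ is unchanged. The average of the $m$ processes has risk at most $R(v,y)$. Its $L_p$-distance from $\bar z(v,y)$ tends to zero as $m\to\infty$, so (A1) gives (13).

*Step 2: for every $z$ and $\varepsilon>0$, there are $v$ and a plan $y$ with*

$$
y_\emptyset=1,\qquad\bar z(v,y)=z,\qquad R(v,y)\le\rho(z)+J\varepsilon.\tag{14}
$$

We modify the levels $j=J,\dots,1$ in turn. Before level $j$ is treated, the tree has the following form, which is trivially true for $j=J$.

- Up to level $j$ it is the original tree with the original values.
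- A node of level $i>j$ is an original node together with letters $\iota_{j+1},\dots,\iota_i$. Its value depends only on these letters and on its ancestor at level $j$.
- Given the original scenario, the letters are independent, the law of $\iota_i$ depends only on the original node of level $i$, and the value at level $i$ has mean $z_i$.

Label the nodes of level $j$ by the empty word and the later nodes by their letters. There are $D_j$ possible labels. The values in the subtree of a node $b$ of level $j$ thus form a vector $\theta_b\in\mathbb R^{D_j}$, with unused entries set to zero. Apply Proposition 4.4(ii) and number the points of each $V_a$, using at most $n_j$ numbers. Let $\iota_j$ be the number of the point drawn from $\bar\mu_b$. The new tree has the above form with $j-1$ in place of $j$, and the risk has increased by at most $\varepsilon$.

At the end the values depend on the letters alone, which defines $v$. The conditional probabilities of the words given the original scenario form a plan $y$ that satisfies (14).

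*Step 3: the constraint system.* Apply Lemma 4.1 with label set $\mathcal S$. Let $v^1,\dots,v^M$ be a finite list that contains generators of each of its cones. This list does not depend on the tree. We claim that

$$
\rho(z)=\inf\Big\{\sum_{l=1}^MR(v^l,y^l)\;:\;y^1,\dots,y^M\text{ plans},\ \ \sum_{l=1}^M\bar z(v^l,y^l)=z\Big\}.\tag{15}
$$

The inequality "$\le$" follows from (13) and subadditivity. Conversely, take $v,y$ from (14) and write $v=\sum_l\alpha_lv^l$ with $\alpha_l\ge0$, using only generators of a cone that contains $v$. By Lemma 4.1, $R(v,y)=\sum_l\alpha_lR(v^l,y)$. So the plans $y^l=\alpha_ly$ are feasible in (15) and have objective value at most $\rho(z)+J\varepsilon$.

The constraints in (15) form a system $Wy\le Uz$ that is independent of the tree. By Proposition 4.5(ii) and Remark 1, each $R(v^l,\cdot)$ is concave and continuous on the compact convex set of plans with $y_\emptyset=1$. By homogeneity, it is therefore the infimum on all plans of its linear majorants $y\mapsto\mathbb E\langle\gamma^l,y\rangle$. Interchanging the two infima in (15) shows that $\rho$ is a polyhedral envelope. ■

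For law-invariant functionals the costs can be made independent of the tree, and the polyhedral risk measures themselves can be identified.

**Corollary 5.2** *Let $\rho$ be law invariant and satisfy* (A1).

(i) *If $\rho$ is stable, the set $\Gamma$ in Definition 2.2 can be chosen as one set of deterministic vectors, the same for all trees.*

(ii) *$\rho$ is polyhedral if and only if it is stable and, for each fixed filtration and process, piecewise linear in $\mathbb P$ with finitely many pieces.*

*Proof* Let $\rho$ be stable. By law invariance, $R(v^l,y)=r_l\big((\mathbb Ey_s)_{s\in\mathcal S_J}\big)$, where $r_l$ is the function $R(v^l,\cdot)$ for the tree with a single scenario. Using the linear majorants of $r_l$ in (15) proves (i).

If $\rho$ is also piecewise linear in $\mathbb P$, each $r_l$ is a minimum of finitely many linear functions. Repeat $v^l$ in (15) once for each of them, and use that function as the cost of the corresponding plan. The optimal value is still at least $\rho(z)$ by (13). It is at most $\rho(z)$ because each $y^l$ can be assigned to its cheapest copy. Hence $\rho$ is polyhedral.

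Conversely, a polyhedral $\rho$ is stable by Proposition 3.2. For positive $\mathbb P$, it is the value of a linear program whose feasible set is independent of $\mathbb P$ and whose objective is linear in $\mathbb P$. So it is piecewise linear in $\mathbb P$, and Remark 1 extends this to the boundary. ■

The next result concerns time consistency. It parallels the finding of Kovacevic and Pflug [14] that few nested compositions are information monotone.

**Corollary 5.3** *Let $\varrho_1,\dots,\varrho_J$ be law-invariant coherent risk measures that are finite on $L_p$, $p<\infty$. Their composition* (3) *is stable if and only if $\varrho_1=\dots=\varrho_{J-1}=\mathbb E$ and $\varrho_J$ is a polyhedral envelope.*

*Proof* If the condition holds, use the constraint system of $\varrho_J$ at every node of level $J-1$ and choose the costs separately at each node. This represents (3) as a polyhedral envelope, so it is stable.

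Conversely, let (3) be stable. Trees that do not branch up to level $J-1$ show that $\varrho_J$ is stable, and hence a polyhedral envelope. Suppose that $\varrho_j\ne\mathbb E$ for some $j<J$. Then its dual set contains a non-constant density. Pairing this density with a fair sign $\chi$ that equals $1$ where the density is largest gives $\varrho_j(\chi)>0$.

The value of $\varrho_{j+1}$ at an indicator is a continuous function of its probability and runs from $0$ to $1$. For $0<\eta<\frac12$ we can therefore build a tree with four scenarios in which $\chi$ is revealed at level $j$, an event $E$ is revealed at level $j+1$, and $\varrho_{j+1}(\mathbf 1_E\mid\chi)=\frac12+\eta\chi$. For a first-stage decision $x\in[0,1]$, let $z_J=x(\mathbf 1_E-\frac12)-g\chi$ with $g\in\mathbb R$. Then

$$
\rho(z)=\varrho_j(\chi)\,|\eta x-g| .
$$

Changing $g$ from $0$ to $\eta$ moves the unique optimal $x$ from $0$ to $1$. The format does not depend on $\eta$, so (2) fails. ■

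*Example 5.4* Let $J=1$ and let $\rho(z)=\int_0^1F_z^{-1}(s)\sigma(s)\,ds$ be a spectral risk measure that is finite on some $L_p$, $p<\infty$. It is stable if and only if it is a finite mixture of AVaRs, the expectation included.

Finite mixtures are polyhedral, and hence stable. Conversely, let $\rho$ be stable and apply Lemma 4.3 to a uniform variable $\theta$ on $[0,1]$. The dual variable satisfies $\mathbb E[q\mathbf 1_{\{\theta>s\}}]\le\int_s^1\sigma$ for all $s$, with equality after integration over $s$. Hence $q=\sigma(\theta)$. So $\sigma$ is a step function, which is the assertion.

*Example 5.5* Mean-semideviations and expectiles are not stable. Let $z$ take the values $-1,0,1$ with probabilities $(\frac14-s,\frac12,\frac14+s)$. For $0<\alpha\le1$,

$$
\mathbb Ez+\alpha\,\mathbb E(z-\mathbb Ez)^+=2s+\alpha\big(\tfrac14+\tfrac12|s|-2s^2\big),
$$

which is not concave in $s$. With probabilities $(\frac\alpha2-s,\frac12,\frac{1-\alpha}2+s)$, the expectile of level $\alpha\in(\frac12,1)$ has at $s=0$ the left and right derivatives

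$$
\frac1{\alpha(1-\alpha)+\alpha/2}<\frac1{\alpha(1-\alpha)+(1-\alpha)/2},
$$

so it is not concave either. Semideviations of order $r\in(1,\infty)$ are not even piecewise linear in $z$ on three equally likely scenarios.

The last example shows that "polyhedral envelope" cannot be replaced by "polyhedral" in Theorem 5.1, even for one-period coherent risk measures.

*Example 5.6* Let $s_i=2^{-i}$ for $i\ge4$, and put $\vartheta_Y(s)=\mathbb E|Y-s|-\frac34$. Define $\rho(z)=\mathbb Ez+\max\mathbb E[Yz]$, where $Y$ is subject to

$$
|Y|\le1,\qquad\mathbb EY=0,\qquad\vartheta_Y(\tfrac12)+\vartheta_Y(-\tfrac12)\le0,\qquad\vartheta_Y(s_i)\le s_i^2\quad(i\ge4).
$$

This is a law-invariant coherent risk measure on $L_1$. Let $\rho^{(i)}$ be obtained by keeping, from the last family of constraints, only those with indices $i$ and $i+1$.

Constraints $i$ and $l\ge i+2$ cannot both be active. Otherwise convexity of $\vartheta_Y$ and constraint $i+1$ would give

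$$
\vartheta_Y(\tfrac12)\ge\tfrac12(s_i+s_{i+1})-s_is_{i+1},\qquad
\vartheta_Y(-\tfrac12)\ge-\tfrac12(s_l+s_{i+1})-s_ls_{i+1},
$$

and the sum of these bounds is at least $\frac38s_i-\frac58s_i^2>0$. On a fixed tree, truncate the family at index $n$, drop the constraints that are inactive at a maximiser, and let $n\to\infty$. By compactness, $\rho=\inf_i\rho^{(i)}$.

By linear programming duality, $\rho^{(i)}(z)$ is the minimum of

$$
\mathbb Ez+\tfrac32u_1+(\tfrac34+s_i^2)u_2+(\tfrac34+s_{i+1}^2)u_3+\mathbb E\big[|y_0|+\tfrac12(y_1-y_1')+s_iy_2+s_{i+1}y_3\big]
$$

over deterministic $u$ and random $y$ with

$$
u_0+y_0+y_1+y_1'+y_2+y_3=z,\qquad|y_1|,|y_1'|\le u_1,\qquad|y_2|\le u_2,\qquad|y_3|\le u_3 .
$$

The index $i$ occurs only in the costs. So $\rho$ is a polyhedral envelope and is stable.

Now let $z=\pm1$ with $\mathbb Ez=-2s_i$. Every feasible $Y$ satisfies $\mathbb E[Yz]\le\mathbb E|Y-s_i|+s_i\mathbb Ez\le\frac34-s_i^2$. Equality holds for $Y=(\frac34-s_i^2)z/(1-2s_iz)$. This $Y$ is feasible, since $\mathbb EY=0$, $\frac12\le|Y|\le1$, and $\vartheta_Y(s)=2s_is-s_i^2$ for $|s|\le\frac12$. Thus $\rho(z)=\mathbb Ez+\frac34-\frac14(\mathbb Ez)^2$ for infinitely many values of $\mathbb Ez$. By Corollary 5.2(ii), $\rho$ is not polyhedral.

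## 6. Conclusion for risk modelling on scenario trees

Polyhedral risk measures were proposed in [5] because they preserve the linear structure of a stochastic program, and [6] showed that they preserve the stability of its optimal value. Theorem 5.1 adds a converse at the level of decisions. Under (A1) and (A2), a tree-independent bound on the sensitivity of decisions to right-hand sides is available exactly for the envelopes of polyhedral risk measures with common constraints. For every other functional in this class, there is a format in which the sensitivity is unbounded over trees and expected-cost terms. This applies to semideviations, expectiles, spectral risk measures with infinitely many levels, and nested AVaR. For nested AVaR, trees with four scenarios already show it.

The theorem concerns perturbations of right-hand sides, with matrices from a finite set, and its converse part uses programs with decision stages between the times at which risk is evaluated. It does not exclude stability of a particular model under a growth condition. The converse also does not cover worst-case functionals, which violate the bound in (A1), or convex risk measures that are not positively homogeneous. The corresponding characterisations remain open.

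## References

[1] M. Aschenbrenner and R. Hemmecke, *Finiteness theorems in stochastic integer programming*, Found. Comput. Math. 7 (2007), pp. 183–227.

[2] M. Beiglböck, S.M. Pesenti, and M. Sylvestre, *Adapted law invariance and time-consistent dynamic risk measures*, arXiv:2607.04392, 2026.

[3] W. Cook, A.M.H. Gerards, A. Schrijver, and É. Tardos, *Sensitivity theorems in integer linear programming*, Math. Program. 34 (1986), pp. 251–264.

[4] J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin, and R. Weismantel, *Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity*, arXiv:2012.11742, 2020.

[5] A. Eichhorn and W. Römisch, *Polyhedral risk measures in stochastic programming*, SIAM J. Optim. 16 (2005), pp. 69–95.

[6] A. Eichhorn and W. Römisch, *Stability of multistage stochastic programs incorporating polyhedral risk measures*, Optimization 57 (2008), pp. 295–318.

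[7] I. Ekeland and W. Schachermayer, *Law invariant risk measures on $L^\infty(\mathbb R^d)$*, Stat. Risk Model. 28 (2011), pp. 195–225.

[8] O. Fiedler and W. Römisch, *Stability in multistage stochastic programming*, Ann. Oper. Res. 56 (1995), pp. 79–93.

[9] V. Guigues and W. Römisch, *Sampling-based decomposition methods for multistage stochastic programs based on extended polyhedral risk measures*, SIAM J. Optim. 22 (2012), pp. 286–312.

[10] H. Heitsch, W. Römisch, and C. Strugarek, *Stability of multistage stochastic programs*, SIAM J. Optim. 17 (2006), pp. 511–525.

[11] C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Lassota, and A. Levin, *Tight lower bounds for block-structured integer programs*, arXiv:2402.17290, 2024.

[12] V. Klee, *Some characterizations of convex polyhedra*, Acta Math. 102 (1959), pp. 79–107.

[13] K.-M. Klein and J. Reuter, *Collapsing the tower – on the complexity of multistage stochastic IPs*, arXiv:2110.12743, 2021.

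[14] R.M. Kovacevic and G.Ch. Pflug, *Are time consistent valuations information monotone?*, Int. J. Theor. Appl. Finance 17 (2014), 1450003.

[15] S. Kusuoka, *On law invariant coherent risk measures*, Adv. Math. Econ. 3 (2001), pp. 83–95.

[16] O.L. Mangasarian and T.-H. Shiau, *Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems*, SIAM J. Control Optim. 25 (1987), pp. 583–595.

[17] G.Ch. Pflug, *Version-independence and nested distributions in multistage stochastic optimization*, SIAM J. Optim. 20 (2009), pp. 1406–1420.

[18] G.Ch. Pflug and A. Pichler, *A distance for multistage stochastic optimization models*, SIAM J. Optim. 22 (2012), pp. 1–23.

[19] G.Ch. Pflug and W. Römisch, *Modeling, Measuring and Managing Risk*, World Scientific, Singapore, 2007.

[20] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

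[21] W. Römisch and R. Schultz, *Lipschitz stability for stochastic programs with complete recourse*, SIAM J. Optim. 6 (1996), pp. 531–547.

[22] W. Römisch and R.J.-B. Wets, *Stability of ε-approximate solutions to convex stochastic programs*, SIAM J. Optim. 18 (2007), pp. 961–979.

[23] A. Ruszczyński and A. Shapiro, *Optimization of convex risk functions*, Math. Oper. Res. 31 (2006), pp. 433–452.

[24] B. von Stengel, *Efficient computation of behavior strategies*, Games Econom. Behav. 14 (1996), pp. 220–246.

[25] C. Villani, *Optimal Transport: Old and New*, Springer, Berlin, 2009.
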